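# Distributed Online Convex Optimization with Nonseparable Constraints: The Regret–Violation Trade-off on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networked agents that each control one block of a $d$-dimensional decision and face adversarial, nonseparable convex costs and constraints. Over $T$ rounds, the best stated bounds on regret and cumulative constraint violation (CCV) are both $O(\sqrt{NT}/(1-\sigma))$, for $N$ agents and spectral gap $1-\sigma$. On any graph of diameter $\Delta$, we obtain regret $O(\sqrt{\Delta T})$ and CCV $O(\sqrt d\ln T+\sqrt{d\Delta}\ln d)$. The network's contribution to the CCV is thus independent of the horizon, and we prove it optimal up to logarithms. Each agent needs only the constraint values and its own gradient blocks. Under this feedback, $\sqrt{\Delta T}$ is a threshold: for long horizons and any regret budget $R$ between $2\sqrt T$ and a small constant times $\sqrt{\Delta T}$, the optimal CCV is $\Theta(\sqrt{T\ln(\Delta T/R^2)})$, with absolute constants.

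## I. Introduction

In distributed online convex optimization, a team acts before it learns the current cost and constraints. It is judged by its regret against the best fixed feasible action and by its accumulated constraint violation. Much of the theory treats sums of local functions [4]. When the functions are nonseparable, each agent's gradient depends on what all the others do.

Pan, Lei, Zuo, Bian and Li [1] address this by averaging beliefs about the joint action. Their Theorems 1 and 2 state that CCV and regret are both
$$O\Big(T^c+\frac{\sqrt N}{1-\sigma}T^{1-c}\Big),\qquad c\in(0,1).\tag{1}$$
They regard $\sqrt T$ as optimal because of a lower bound in [5]. That bound, however, uses a dimension growing with $T$, and it involves no network. It leaves open how much violation a given network forces.

Our approach separates learning from reacting. The agents normally play a common point, the *anchor*, computed from information old enough to have reached everyone. Waiting for news of a violation to cross the graph could cost $\Delta$ rounds of violation. The agents therefore leave the anchor at once and follow a correction rule that needs no messages.

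**Contribution.** Write
$$\Gamma\triangleq\sqrt d\ln T+\sqrt{d\Delta}\ln d.$$
Theorem 1 gives regret $O(\sqrt{\Delta T})$ and CCV $O(\Gamma)$. This improves the regret in (1) for every $c$, and improves the CCV once $T\ge d\ln^2d$ (Remark 1). Theorem 2 meets any regret budget down to $2\sqrt T$, regardless of the network. Theorems 3 and 4 are lower bounds that hold on every graph, even with unlimited messages. Together they show that the optimal CCV drops from at least order $\sqrt T$ to $\tilde\Theta(\sqrt{d\Delta})$ as the regret budget crosses a constant-factor window around $\sqrt{\Delta T}$.

**Related Works.** Nonseparable online costs without time-varying constraints were studied in [3]. A sequel to [1] reduces communication at the price of $T^{2/3}$ rates [2]. Table I also lists the strongest single-agent results we know. The proof in [1] treats the signed sum of the constraint values. We bound the sum of their positive parts and use no result of [1].

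*Table I. Orders of regret and CCV.*

| Refs | Regret | CCV | Comment |
|---|---|---|---|
| [1] | $\sqrt{NT}/(1-\sigma)$ | $\sqrt{NT}/(1-\sigma)$ | belief consensus |
| [2] | $T^{2/3}$ | $T^{2/3}$ | Slater point, signed CCV |
| [5] | $\sqrt T$ | $\sqrt T\ln T$ | one agent |
| [6] | $\sqrt{dT\ln d}$ | $\sqrt{dT\ln d}$ | one agent |
| [7] | $\sqrt T$ | $T^{1/3}$ | one agent, $d=2$ |
| Thm. 1 | $\sqrt{\Delta T}$ | $\Gamma$ | every graph |
| Thm. 2 | $R\ge2\sqrt T$ | $\sqrt{T\ln(2+\Delta T/R^2)}+\Gamma$ | every graph |
| Thm. 3 | $\sqrt T\le R\le c_0\sqrt{\Delta T}$ | $\sqrt{T\ln(\Delta T/R^2)}$ | lower bound |
| Thm. 4 | any | $\min\{\sqrt T,\sqrt{d\Delta/\ln(2\Delta)}\}$ | lower bound |

Several ingredients come from earlier work. Our correction rule combines online gradient descent [8], Polyak feasibility steps [9], and a multiplicatively growing penalty in the spirit of [5]. The anchor combines centroid cuts [10], continuous exponential weights [11], and a conic lifting of the kind used in [12]. Interleaving learners to absorb delay is due to [13]. Epoch-based updates give a $(1-\sigma)^{-1/4}$ regret factor for sums of local costs in [14]. Our lower bounds borrow orthogonal cost vectors from [15] and couplings with a constant sum from [16]. A stop-or-continue argument similar to the one in Theorem 3 appears in [6].

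## II. Problem Formulation

There are $N\ge2$ agents on a graph $G$. Agent $i$ chooses $a_{i,t}\in\mathcal X_i\subset\mathbb R^{d_i}$, where $d_i\ge1$. The joint action is $a_t\in\mathcal X=\prod_i\mathcal X_i$, and $d=\sum_id_i$. Round $t$ has three steps.

1. The agents act. An adversary sees $a_t$ and selects a cost $f_t$ and constraints $g_{1,t},\dots,g_{m,t}$ on $\mathcal X$.
2. Agent $i$ receives *block feedback*: $\nabla_if_t(a_t)$ and, for each $k$, $g_{k,t}(a_t)$ and $\nabla_ig_{k,t}(a_t)$.
3. Neighbors exchange one message.

For nonsmooth functions, the blocks belong to one common subgradient. The set $\mathcal X^\star$ of points satisfying all constraints in all rounds must be nonempty. In [1] every agent observes the entire functions, so our deterministic protocols can also be run in that model.

**Definition 1 (Static Regret).** $\mathcal R_S(T)=\sum_tf_t(a_t)-\min_{x\in\mathcal X^\star}\sum_tf_t(x)$.

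**Definition 2 (Cumulative Constraint Violation).** $\mathcal C(T)=\sum_th_t$, where $h_t=\max_k[g_{k,t}(a_t)]^+$. This dominates each componentwise CCV of [1].

**Definition 3 (Optimal Violation).** Fix $G,d,T$. Let $V^\star(R)$ be the infimum of those $V$ with the following property. For every split of $d$ and all admissible action sets, some possibly randomized protocol has $\mathbb E\mathcal R_S(T)\le R$ and $\mathbb E\mathcal C(T)\le V$ against every admissible adversary.

## III. Distributed Online Anchoring with Silent Correction

**Assumptions.** Admissibility means the following two conditions. No Slater point or bound on multipliers is needed.

**Assumption 1 (Regularity).** Each $\mathcal X_i$ is compact and convex, and $\mathcal X$ has diameter at most $D$. All functions are convex, with $\|\nabla f_t\|\le G_f$ and $\|\nabla g_{k,t}\|\le G_g$.

**Assumption 2 (Network).** $G$ is undirected and connected, with diameter $\Delta$, and $T\ge\max\{2,\Delta\}$. The agents know $\mathcal X,\Delta,T,D,G_f,G_g$.

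We normalize so that $D=G_f=G_g=1$ and $0\in\mathcal X$. In the original units, regret is multiplied by $G_fD$ and CCV by $G_gD$. All constants in $O,\Omega,\Theta$ below are absolute. For the upper bounds we take $\mathcal X$ full-dimensional, since restricting each $\mathcal X_i$ to its span only lowers $d$.

Let $c_t=\nabla f_t(a_t)$. If $h_t>0$, let $u_t$ be the gradient at $a_t$ of the first constraint attaining $h_t$. Otherwise let $u_t=0$. Agent $i$ knows $h_t$, $[c_t]_i$ and $[u_t]_i$. Fix an optimal comparator $x^\star\in\mathcal X^\star$. Convexity gives
$$f_t(a_t)-f_t(x^\star)\le r_t\triangleq\langle c_t,a_t-x^\star\rangle\in[-1,1],\qquad h_t\le\langle u_t,a_t-x^\star\rangle\le1.\tag{2}$$

**Silent correction.** The protocol $\mathsf S(S_1)$ starts at $a_1=0$ and sends no messages. It updates
$$a_{i,t+1}=\mathcal P_{\mathcal X_i}\big(a_{i,t}-[c_t]_i/S_t-h_t[u_t]_i\big),\qquad S_{t+1}=S_t(1+h_t^2/4),\tag{3}$$
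where $\mathcal P$ is Euclidean projection.

**Anchor learner.** This routine has integer parameters $H\ge2$ and $1\le B\le H$, and runs for at most $B$ steps. Put $\Lambda=d\ln(2H)$ and $K_1=\mathcal X$. For $z\in\mathbb R^d$ and a scale $\lambda>0$, define
$$\phi(z,\lambda)=\frac{\|z\|^2}{\lambda^2}-6\ln\lambda,\qquad U_1=4d\,\phi+\frac\Lambda2(\|z\|^2+\lambda^2).$$
At step $b$, let $\mu_b$ have density proportional to $e^{-U_b}$ on the convex set
$$C_b=\{(\lambda x,\lambda):x\in K_b,\ 0<\lambda\le1\}.$$
The learner outputs $y_b=\mathbb E_{\mu_b}z/\mathbb E_{\mu_b}\lambda$. This is a weighted average of points of $K_b$, so it lies in $\mathcal X$.

It then receives a vector $\bar c_b$ with $\|\bar c_b\|\le1$ and sets
$$U_{b+1}=U_b+\frac{\Lambda}{\sqrt B}\langle\bar c_b,z-\lambda y_b\rangle.$$
It may also receive a *cut* $(\bar u_b,\bar h_b)$ satisfying $\|\bar u_b\|\le1$ and $1/H<\bar h_b\le\langle\bar u_b,y_b-x^\star\rangle$. In that case
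$$K_{b+1}=\{x\in K_b:\langle\bar u_b,y_b-x\rangle\ge\bar h_b/2\}.$$
Otherwise $K_{b+1}=K_b$.

> **Algorithm 1.** $\mathsf A(H,\mathsf F)$: anchoring for at most $H\ge\max\{2,\Delta\}$ rounds, with fallback protocol $\mathsf F$.
>
> Divide the rounds into epochs of length $\Delta$. Every agent keeps identical copies of two anchor learners with $B=\lceil H/(2\Delta)\rceil$, one for odd epochs and one for even epochs. In each epoch:
>
> 1. Compute the output $y$ of that epoch's learner.
> 2. Play $y$ up to and including the first round with $h_t>1/H$, or throughout the epoch if there is none. Call these the *anchor rounds*.
> 3. Pass the remaining rounds to $\mathsf F$. It resumes from its last state and sees only the rounds passed to it.
> 4. Form $\bar c=\Delta^{-1}\sum c_t$ over the anchor rounds. If an anchor round had $h_t>1/H$, take its $(u_t,h_t)$ as the cut. Each agent floods its blocks of this report, and the assembled report is fed to that epoch's learner.

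Flooding takes at most $\Delta$ exchanges, so each report arrives before its learner is next used. Since $h_t$ is public, the agents agree on which rounds go to $\mathsf F$.

Our protocol, *Distributed Online Anchoring with Silent Correction*, applies Algorithm 1 twice:
$$\mathrm{DOASC}=\mathsf A\big(T,\ \mathsf A(T_1,\ \mathsf S(\sqrt T))\big),\qquad T_1=\min\{T,\lceil2304\,d\Delta\ln(2T)\rceil\}.$$
The second application removes $T$ from the network term. Each link carries $O(d/\Delta)$ numbers per round on average, against $d+m$ in [1].

### A. Theoretic Analysis

The first two lemmas analyze the two routines. The third shows that Algorithm 1 passes few rounds to its fallback. All proofs are in the Appendix.

**Lemma 1 (Silent Correction).** For every $n\le S_1^2$, the protocol $\mathsf S(S_1)$ satisfies
$$\sum_{t\le n}r_t\le\tfrac52S_1-\tfrac12S_{n+1},\qquad\sum_{t\le n}h_t\le\sqrt{5n\ln(S_{n+1}/S_1)}.$$
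In particular, $\sum_{t\le n}r_t\le2S_1$ and $S_{n+1}\le5S_1+2n$.

**Lemma 2 (Anchor Learner).** Over any run of at most $B$ steps,
$$\sum_b\langle\bar c_b,y_b-x^\star\rangle\le70\sqrt B,\qquad\sum_{\text{cuts}}(1+\sqrt d\,\bar h_b)\le1152\,\Lambda.$$

**Lemma 3 (Horizon Reduction).** $\mathsf A(H,\mathsf F)$ passes at most $2304\,d\Delta\ln(2H)$ rounds to $\mathsf F$. Over its anchor rounds,
$$\sum r_t\le140\sqrt{\Delta H},\qquad\sum h_t\le1+2304\sqrt d\ln(2H).$$

Two applications of Lemma 3 give the main upper bound.

**Theorem 1 (Regret and Violation).** Under Assumptions 1 and 2, DOASC satisfies
$$\mathcal R_S(T)\le282\sqrt{\Delta T},\qquad\mathcal C(T)=O\big(\sqrt d\ln T+\sqrt{d\Delta}\ln d\big).$$

For smaller regret, the agents begin silently. By Lemma 1, large violation then certifies negative regret, which pays for a switch to DOASC.

**Theorem 2 (Any Regret Budget).** Under Assumptions 1 and 2, for each $R\ge2\sqrt T$ there is a deterministic protocol with
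$$\mathcal R_S(T)\le R,\qquad\mathcal C(T)=O\Big(\sqrt{T\ln(2+\Delta T/R^2)}+\Gamma\Big).$$

The next two theorems apply to all block-feedback protocols, including those with shared randomness and messages of unlimited size. They use only affine functions and $m=1$.

**Theorem 3 (Violation below the Threshold).** There is an absolute $c_0>0$ with the following property. For every graph and all $d_i\ge1$, there are action sets on which any protocol guaranteeing $\mathbb E\mathcal R_S(T)\le R$, where $\sqrt T\le R\le c_0\sqrt{\Delta T}$, incurs against some adversary
$$\mathbb E\mathcal C(T)=\Omega\Big(\sqrt{T\ln(\Delta T/R^2)}\Big).$$

**Theorem 4 (Violation at Any Regret).** For every graph and every $d\ge2N$, there are a split of $d$, action sets, and an adversary with $f_t\equiv0$ against which every protocol incurs
$$\mathbb E\mathcal C(T)=\Omega\Big(\min\Big\{\sqrt T,\sqrt{d\Delta/\ln(2\Delta)}\Big\}\Big).$$

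**Proposition 1 (The Trade-off).** Let $d\ge2N$ and $T\ge d\Delta\ln^2d$. On every connected graph,
$$V^\star(R)=\begin{cases}\Theta\big(\sqrt{T\ln(\Delta T/R^2)}\big),&2\sqrt T\le R\le c_0\sqrt{\Delta T},\\[2pt]\tilde\Theta\big(\sqrt{d\Delta}\big),&R\ge282\sqrt{\Delta T},\end{cases}$$
where $\tilde\Theta$ hides powers of $\ln T$. The first range is nonempty once $\Delta\ge4/c_0^2$.

**Remark 1 (Comparison with (1)).** Let $W$ be the symmetric, positive semidefinite mixing matrix of [1], with second eigenvalue $\sigma$. The Chebyshev argument of [17] gives
$$\Delta\le1+\ln(2N)/\sqrt{1-\sigma}.$$
Indeed, if $\sigma>0$ and $P_j$ is the $j$th Chebyshev polynomial, every entry of $P_j(W/\sigma)/P_j(1/\sigma)$ is within $2e^{-j\sqrt{1-\sigma}}$ of $1/N$. Entries for agents more than $j$ apart vanish. If $\sigma=0$, then $\Delta=1$.

Our regret is therefore $O((1-\sigma)^{-1/4}\sqrt{T\ln N})$. The expression in (1) is at least $N^{1/4}(1-\sigma)^{-1/2}\sqrt T$ for every $c$. Unlike (1), our CCV bound depends on $d$, but $\Gamma=O(\sqrt{\Delta T})$ once $T\ge d\ln^2d$. For shorter horizons, $\mathsf S(\sqrt T)$ gives regret $2\sqrt T$ and CCV $O(\sqrt{T\ln T})$ in any dimension.

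**Remark 2 (Feedback at Beliefs).** The algorithm in [1] evaluates gradient blocks and constraint values at each agent's belief. That oracle already suffices for a CCV logarithmic in $T$. In Algorithm 1 with $H=T$, hold $y$ for the whole epoch, and take the largest violation as the cut if it exceeds $1/T$. Every belief then equals the executed action. The proof of Lemma 3 gives regret at most $140\sqrt{\Delta T}$ and CCV at most $1+2304\,\Delta\sqrt d\ln(2T)$.

The lower bounds concern block feedback. If all agents see the entire functions, each can simulate one central learner and the graph plays no role.

## IV. Conclusion

Nonseparable constraints can be handled on any network with $O(\sqrt{\Delta T})$ regret and a CCV logarithmic in $T$. Under block feedback, the network term $\sqrt{d\Delta}$ is necessary up to logarithms. Substantially smaller regret is possible, but it forces at least order $\sqrt T$ violation, at a rate we determine up to constants.

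The logarithmic gap between Theorems 1 and 4 remains open, as does the behavior inside the window around $\sqrt{\Delta T}$. We have not optimized constants. The anchors are exact means of log-concave densities, and we have not analyzed their approximate computation.

## Appendix

### A. Proof of Lemma 1

Since $\mathcal X$ is a product, (3) is a projection onto $\mathcal X$. Put $E_t=\|a_t-x^\star\|^2\le1$. By nonexpansiveness, (2), and $(p+q)^2\le3p^2+\frac32q^2$,
$$E_{t+1}\le E_t-\frac{2r_t}{S_t}-2h_t^2+\Big(\frac1{S_t}+h_t\Big)^2\le E_t-\frac{2r_t}{S_t}-\frac{h_t^2}2+\frac3{S_t^2}.$$
Because $S_th_t^2/4=S_{t+1}-S_t$, this gives
$$r_t\le\frac{S_t}2(E_t-E_{t+1})-(S_{t+1}-S_t)+\frac3{2S_t}.$$
The sequence $S_t$ is nondecreasing. Hence the first terms sum to at most $S_{n+1}/2$, and the last terms to at most $3n/(2S_1)\le3S_1/2$. This proves the first bound.

Next, $\ln(1+x/4)\ge x/5$ on $[0,1]$, so $\sum h_t^2\le5\ln(S_{n+1}/S_1)$. Cauchy–Schwarz gives the second bound. The final claims follow from $S_{n+1}\ge S_1$ and $r_t\ge-1$. ∎

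### B. Proof of Lemma 2

We use two standard facts.

**(F1)** (Brascamp–Lieb [18].) Let $w$ have density proportional to $e^{-U}$ on a convex set, with $\nabla^2U(w)\succeq\kappa(w)I$ and $\kappa>0$. Then $\operatorname{Var}\langle v,w\rangle\le\|v\|^2\,\mathbb E[1/\kappa(w)]$. If $\kappa\ge\Lambda$ and $\mathbb E\langle v,w\rangle=0$, applying this to the exponential tilts and integrating twice gives $\ln\mathbb Ee^{\langle v,w\rangle}\le\|v\|^2/(2\Lambda)$.

**(F2)** ([19, Section 5].) Let $\xi$ be a nonconstant linear function of a log-concave random vector. Then $\Pr(\xi\le\mathbb E\xi)\le1-1/e$, and $\Pr(\xi\le\mathbb E\xi-\tau\sqrt{\operatorname{Var}\xi})\le e^{1-\tau}$ for $\tau\ge0$.

The set $K^\star=x^\star+(\mathcal X-x^\star)/(2H)$ lies within distance $1/(2H)$ of $x^\star$. It therefore survives every cut, and $Z_b=\int_{C_b}e^{-U_b}$ is positive.

*Step 1 (Curvature).* Let $x=z/\lambda$, so that $\|x\|\le1$. Differentiate $\phi$ twice in a direction $(v,s)$, and put $p=v-sx$. Then
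$$\lambda^2\phi''=2\|p\|^2-4s\langle x,p\rangle+6s^2\ge\|p\|^2+2s^2\ge\tfrac12(\|v\|^2+s^2).$$
Thus $\nabla^2U_b\succeq(2d/\lambda^2+\Lambda)I$ on $C_b$.

*Step 2 (One cut).* Let $\pi_b=\mu_b(C_{b+1})$. At a cut, $\pi_b=\Pr(\xi\le0)$, where
$$\xi=\langle\bar u_b,z-\lambda y_b\rangle+\lambda\bar h_b/2,\qquad\mathbb E\xi=\bar h_b\,\mathbb E\lambda/2.$$
By (F1), $\operatorname{Var}\lambda\le\mathbb E\lambda^2/(2d)$, so $\mathbb E\lambda^2\le2(\mathbb E\lambda)^2$. The coefficient vector of $\xi$ has squared norm at most $4$. Applying (F1) again gives $\operatorname{Var}\xi\le4(\mathbb E\lambda)^2/d$. Now (F2) yields
$$-\ln\pi_b\ge\max\{0.45,\ \sqrt d\,\bar h_b/4-1\}\ge(1+\sqrt d\,\bar h_b)/16.$$
The last step averages the two entries with weights $3/4$ and $1/4$.

*Step 3 (Upper bound on the potential).* The linear form $\zeta=\langle\bar c_b,z-\lambda y_b\rangle$ has mean zero under $\mu_b$, and its coefficient vector has squared norm at most $2$. By Cauchy–Schwarz and (F1),
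$$Z_{b+1}/Z_b\le\big(\pi_b\,\mathbb Ee^{-2\Lambda\zeta/\sqrt B}\big)^{1/2}\le\sqrt{\pi_b}\,e^{2\Lambda/B}.$$
Let the run have $n\le B$ steps, and put $M=\sum_{\text{cuts}}(1+\sqrt d\,\bar h_b)$. Then
$$\ln(Z_{n+1}/Z_1)\le2\Lambda-M/32.\tag{4}$$

*Step 4 (Lower bound on the potential).* Put $\rho=\sum_b\langle\bar c_b,y_b-x^\star\rangle$. For $\tau\in\{1,1/H\}$, consider the points $(\lambda x,\lambda)$ with $x\in K^\star$ and $\lambda\in[\tau/2,\tau]$. They lie in $C_{n+1}$. Their volume, as a fraction of $\operatorname{vol}C_1$, is
$$(2H)^{-d}\tau^{d+1}(1-2^{-d-1})\ge e^{-3\Lambda}.$$
On this region $4d\phi\le4d(1+6\ln(2H))\le28\Lambda$, and the quadratic term is at most $\Lambda$. The linear terms total at most
$$\frac{\Lambda\lambda}{\sqrt B}\Big(\frac{B}{2H}-\rho\Big)\le\Lambda-\frac{\Lambda\lambda\rho}{\sqrt B}.$$
Also $Z_1\le\operatorname{vol}C_1$, because $U_1\ge0$. Comparing with (4) gives
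$$\frac M{32}+\frac\Lambda{\sqrt B}\min_{\lambda\in[\tau/2,\tau]}\lambda\rho\le35\Lambda.$$
Taking $\tau=1$ gives $\rho\le70\sqrt B$. Taking $\tau=1/H$ and using $|\rho|\le B\le H$ gives $M\le32\cdot36\Lambda=1152\Lambda$. ∎

### C. Proof of Lemma 3

Each learner serves at most $B$ epochs, and $B\le H/\Delta$ because $H\ge\Delta$. By (2), all reports are valid inputs. For the analysis, feed the learners the reports of the final epochs as well.

By Lemma 2, the anchor rounds have $\sum r_t\le2\Delta\cdot70\sqrt B\le140\sqrt{\Delta H}$. The two learners receive at most $2304\Lambda$ cuts in total, and their depths $\bar h_b$ sum to at most $2304\Lambda/\sqrt d$. Every anchor round that is not a cut has $h_t\le1/H$. Finally, only an epoch with a cut passes rounds to $\mathsf F$, and it passes fewer than $\Delta$. ∎

### D. Proof of Theorem 1

The rounds passed to a fallback form an instance of the same problem: $x^\star$ is feasible, and one exchange follows each round. By Lemma 3, the inner copy of Algorithm 1 receives at most $T_1$ rounds. Note that $\max\{2,\Delta\}\le T_1\le T$. By Lemma 3 again, the silent protocol receives
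$$n\le\min\{T_1,\ 2304\,d\Delta\ln(2T_1)\}$$
rounds. Summing over the three classes of rounds and using Lemma 1,
$$\mathcal R_S(T)\le280\sqrt{\Delta T}+2\sqrt T,\qquad\mathcal C(T)\le2+4608\sqrt d\ln(2T)+\sqrt{5n\ln(5+2n)}.$$
The last term is $O(\sqrt{d\Delta}\ln(2T_1))$, and $\ln(2T_1)\le O(\ln(2d\Delta))+\ln\ln(2T)$. Applying $\ln x\le x$ to $x=\ln(2T)/\sqrt\Delta$ gives
$$\sqrt\Delta\,\ln\ln(2T)\le\sqrt\Delta\ln\sqrt\Delta+\ln(2T).$$
Hence $\mathcal C(T)=O(\sqrt d\ln(2T)+\sqrt{d\Delta}\ln(2d\Delta))$. This bound increases with $d$, and the original dimension satisfies $d\ge N>\Delta$. It is therefore $O(\Gamma)$. ∎

### E. Proof of Theorem 2

Run $\mathsf S(S_1)$ with $S_1=R/2\ge\sqrt T$. After the first round $n$ with $S_{n+1}\ge S_1+564\sqrt{\Delta T}$, start DOASC. All agents know $S_{n+1}$, so they switch together. The bounds of Appendix D on $\sum r_t$ and $\sum h_t$ also hold for runs shorter than $T$.

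If there is no switch, the regret is at most $2S_1=R$. If there is one, Lemma 1 gives $\sum_{t\le n}r_t\le R-282\sqrt{\Delta T}$, and the remaining rounds add at most $282\sqrt{\Delta T}$.

In either case the silent stage ends with $S_{n+1}/S_1\le\frac54(1+1128\sqrt{\Delta T}/R)$. Lemma 1 bounds its violation by $O(\sqrt{T\ln(2+\Delta T/R^2)})$, and DOASC adds $O(\Gamma)$. ∎

### F. Proof of Theorem 3

Both lower bounds rest on the following consequence of the model.

**Causality.** Once the protocol's random seeds are fixed, $a_{i,t}$ is a function of the feedback received by agents $j$ in rounds $\tau\le t-\max\{1,\operatorname{dist}(i,j)\}$.

The constraint values are public, so agents may try to signal through their actions. Our adversary limits this channel to one bit per round.

*Step 1 (Action sets).* We will take $c_0$ small, which makes $\Delta\ge c_0^{-2}$ large. Let $n=\lfloor\Delta/3\rfloor$. Let $I$ and $J$ be the first and last $n$ agents on a shortest path of length $\Delta$. These teams are more than $n$ apart.

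Each team member has one coordinate ranging over $[-\beta,\beta]$, where $\beta=(8n)^{-1/2}$. All other coordinates are fixed at zero, so $\mathcal X$ has diameter $1$. Write $x^I,x^J\in\mathbb R^n$ for the teams' coordinates.

By Kashin's theorem [20], there are an absolute $\kappa\in(0,1)$ and a subspace $E\subset\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ such that
$$\beta\|z\|_1\ge\kappa\|z\|\quad\text{for all }z\in E.\tag{5}$$

*Step 2 (An episode).* An episode has a length $\ell$ and a tolerance $\rho>0$, with $p\triangleq48\ell\le\dim E$. Fix orthonormal $e_1,\dots,e_p\in E$, and let $\Pi$ project onto their span. Draw $s,w_1,\dots,w_\ell$ independently, each of the form $p^{-1/2}\sum_j\pm e_j$ with uniform signs. Let $Y\in E$ be the sum of the cost vectors of all earlier episodes.

Put $\epsilon=\rho/(4\sqrt p)$. In round $t$ of the episode, let $\delta_t=\Pi(a_t^I-a_t^J)$. There are three cases.

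- **Cost round:** $\|\delta_t\|\le\rho$. Let $v_t$ be the component of $s$ orthogonal to $\operatorname{span}\{\Pi Y,\Pi a_t^J\}$. Play $f_t(x)=\langle v_t,x^I\rangle$ and $g_t=0$.
- **Alarm round:** $\|\delta_t\|>\rho$ and $\langle w_t,\delta_t\rangle\ge2\epsilon$. Play $f_t=0$ and $g_t(x)=\epsilon+\frac12\langle w_t,x^I-x^J-\delta_t\rangle$.
- **Otherwise:** play $f_t=g_t=0$.

All gradients have norm at most $1$, and every point with $x^I=x^J$ is feasible. An alarm round has violation exactly $\epsilon$. In a cost round, $v_t$ is orthogonal to $Y$ and to $a_t^J$, so
$$f_t(a_t)=\langle v_t,\delta_t\rangle\ge-\rho.\tag{6}$$

*Step 3 (Progress in an episode).* The vector $w_t$ is independent of $\delta_t$. Given $\delta_t$, the variable $X=\langle w_t,\delta_t\rangle$ is symmetric, with $\mathbb EX^2=\|\delta_t\|^2/p$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Paley–Zygmund, $X\ge\|\delta_t\|/(2\sqrt p)$ with probability at least $3/32$. Each round is therefore a cost round or an alarm round with probability at least $3/32$.

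Call the episode *good* if $\langle v_t,s\rangle\ge1/2$ in every cost round. Condition on the seeds, the earlier episodes, and $w_1,\dots,w_\ell$. The feedback of agents outside $I$ is then determined by which rounds are alarms. The feedback of $I$ cannot reach $J$ within the episode, since $\ell\le n$. By causality, all the actions $a_t^J$ belong to a list of fewer than $2^\ell$ vectors, and this list does not depend on $s$.

For each listed $y$, choose an orthonormal basis of $\operatorname{span}\{\Pi Y,\Pi y\}$. By Hoeffding's inequality, each basis vector $e$ has $\Pr(|\langle s,e\rangle|>1/2)\le2e^{-p/8}$. If none of these events occurs, then $\langle v_t,s\rangle\ge1-\frac14-\frac14$ in every cost round. So the episode fails to be good with probability at most $4\cdot2^\ell e^{-6\ell}<1/32$.

Let $M$ be the number of cost rounds if the episode is good, and $0$ otherwise. Let $A$ be the number of alarms. We have shown
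$$\mathbb E(M+A)\ge\ell/16.\tag{7}$$
The sum of the episode's cost vectors is orthogonal to $Y$ and has norm at least $M/2$. Hence $\|Y\|^2$ increases by at least $M^2/4$.

*Step 4 (Stages).* Put $Q=\Delta T/R^2$, so that $c_0^{-2}\le Q\le\Delta\le T$. Define
$$L=\lfloor\log_{32}Q\rfloor,\quad H=\lfloor T/L\rfloor,\quad\ell_j=4^{j-1}\Big\lceil\frac{(512R/\kappa)^2}{H}\Big\rceil,\quad\rho_j=\frac\kappa{512}\sqrt{\frac{\ell_j}H}.$$
Stage $j=1,\dots,L$ consists of $q_j=\lfloor H/\ell_j\rfloor$ episodes with parameters $(\ell_j,\rho_j)$. After the last stage, all functions are zero.

Since $H\ge T/(2L)$ and $R^2\ge T$,
$$L\ell_L=O(L^24^L\Delta/Q)=O(L^28^{-L}\Delta).$$
For small enough $c_0$, this is at most $\Delta/1000$. Then $48\ell_L\le\dim E$ and $\ell_L\le H$, so the stages are well defined and $q_j\ell_j\ge H/2$. The value $\epsilon=\kappa/(2048\sqrt{48H})$ is the same in every stage.

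Let $M_j$ and $A_j$ be the totals of $M$ and $A$ in stage $j$. By (7), $\mathbb E(M_j+A_j)\ge H/32$.

Suppose that $\mathbb EM_j\ge H/64$ for some $j$. Consider the adversary that plays zero functions after stage $j$, and let $Y$ be its total cost vector. By Cauchy–Schwarz,
$$\mathbb E\|Y\|\ge\frac{\mathbb EM_j}{2\sqrt{q_j}}\ge\frac{\sqrt{H\ell_j}}{128}.$$
By (5), the feasible point $x^I=x^J=-\beta\operatorname{sign}Y$ has total cost at most $-\kappa\|Y\|$. By (6), the protocol's total cost is at least
$$-H\sum_{i\le j}\rho_i\ge-2H\rho_j=-\kappa\sqrt{H\ell_j}/256.$$
Its expected regret is thus at least $\kappa\sqrt{H\ell_j}/256\ge2R$, a contradiction.

Therefore $\mathbb EA_j\ge H/64$ for all $j$. Running all $L$ stages gives
$$\mathbb E\mathcal C(T)\ge LH\epsilon/64=\Omega(L\sqrt H)=\Omega(\sqrt{T\ln Q}).\qquad∎$$

### G. Proof of Theorem 4

Here the adversary prevents signaling altogether. It holds the constraint value constant and gives three distant agents feedback whose marginal laws do not depend on anyone's action.

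*Step 1 (Action sets).* Put
$$\ell=\max\{1,\lfloor\Delta/2\rfloor\},\qquad p=\lceil512\ln(12\ell)\rceil,\qquad q=\min\{\lfloor d/(6p)\rfloor,\lfloor T/\ell\rfloor\}.$$
If $q=0$, then $\Delta<d<6p$, which forces $d=O(1)$. One round then suffices. Let one coordinate $x$ range over $[-\frac12,\frac12]$, and choose the sign in $g_1(x)=\frac12\pm x$ so that the violation is at least $\frac12$.

Now let $q\ge1$. On a shortest path of length $\Delta$, take three *sites* at positions $0$, $\lfloor\Delta/2\rfloor$ and $\Delta$. Two sites coincide if $\Delta=1$. If $\ell\ge2$, they are pairwise at least $\ell$ apart.

Give each site $q$ groups of $p$ coordinates ranging over $[-\beta,\beta]$, where $\beta=(12qp)^{-1/2}$. This uses $3qp\le d/2\le d-N$ coordinates. Distribute the others so that every $d_i\ge1$, and fix them at zero. The diameter of $\mathcal X$ is $1$.

*Step 2 (An episode).* There are $q$ episodes of $\ell$ rounds, each using a fresh group at every site. Afterwards all functions are zero. In an episode, draw independent uniform $\theta^1,\theta^2,\theta^3\in\{\pm1\}^p$, and let $x^\star$ equal $\beta\theta^i$ on the current group of site $i$. Write the action on that group as $\beta\alpha_t^i$, and put $e_t^i=\alpha_t^i-\theta^i$.

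Call round $t$ *uninformed* if $|\langle\alpha_t^i,\theta^i\rangle|\le p/8$ for all $i$. In such a round, $\|e_t^i\|^2\in[3p/4,9p/4]$. The three lengths then satisfy the triangle inequalities, so there are unit vectors $\nu_i\in\mathbb R^2$ with $\sum_i\|e_t^i\|\nu_i=0$.

Draw $\zeta\sim\mathcal N(0,I_2)$. Let $\xi_t^i$ be $\langle\nu_i,\zeta\rangle e_t^i/\|e_t^i\|$ plus an independent standard Gaussian on $(e_t^i)^\perp$. Each $\xi_t^i$ is then a standard Gaussian vector, while
$$\sum_i\langle\xi_t^i,e_t^i\rangle=0.\tag{8}$$
In a round that is not uninformed, take the $\xi_t^i$ to be independent standard Gaussians.

Put $\gamma=1/(16\sqrt\ell)$, $o_t^i=\xi_t^i-\gamma\theta^i$, and $\epsilon=\beta\gamma\sqrt p/2$. Let $u_t$ equal $(o_t^1,o_t^2,o_t^3)/(4\sqrt p)$ on the current groups and zero elsewhere. The proposed constraint is
$$g_t(x)=\epsilon+\langle u_t,x-a_t\rangle.$$
Call the round *legal* if it is uninformed and $\|\xi_t^i\|\le2\sqrt p$ for all $i$. In a legal round $\|u_t\|\le1$, and by (8),
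$$\langle u_t,a_t-x^\star\rangle=\frac{\beta\gamma}{4\sqrt p}\sum_i\big(p-\langle\alpha_t^i,\theta^i\rangle\big)\ge\frac{21}{32}\beta\gamma\sqrt p\ge\epsilon.$$
Thus $g_t(x^\star)\le0$ and $g_t(a_t)=\epsilon$.

The adversary plays the proposed constraints while the rounds are legal. From the first illegal round to the end of the episode, it plays $g_t=0$. It is therefore always admissible.

*Step 3 (Probability that all rounds are legal).* Consider the ideal process that plays the proposed constraints regardless of legality, with the protocol extended arbitrarily to such feedback. It agrees with the real process until the first illegal round. The event that all rounds are legal thus has the same probability in both.

Condition on the seeds and the earlier episodes. Given the $\theta$'s and the past, each $\xi_t^i$ is standard Gaussian. So, given $\theta^i$, the vectors $o_1^i,\dots,o_\ell^i$ are independent with law $\mathcal N(-\gamma\theta^i,I_p)$. All other feedback that can reach site $i$ in time consists of zero blocks and the constant $\epsilon$. By causality, $\alpha_t^i$ is a function of $o_1^i,\dots,o_{t-1}^i$. When $\ell=1$ this is immediate.

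Compare with the reference law under which these observations are independent standard Gaussians, independent of $\theta^i$. Under that law, Hoeffding's inequality gives
$$\Pr\big(\exists t:\ |\langle\alpha_t^i,\theta^i\rangle|>p/8\big)\le2\ell e^{-p/128}.$$
The likelihood ratio of the true joint law of $(\theta^i,o_1^i,\dots,o_\ell^i)$ has second moment $e^{\ell\gamma^2p}=e^{p/256}$ under the reference law. By Cauchy–Schwarz, the true probability of the same event is at most $\sqrt{2\ell}\,e^{-p/512}\le1/8$.

Gaussian concentration gives $\Pr(\|\xi_t^i\|>2\sqrt p)\le e^{-p/2}$, and $3\ell e^{-p/2}\le1/8$. All rounds are therefore legal with probability at least $1-\frac38-\frac18=\frac12$. Summing over the episodes,
$$\mathbb E\mathcal C(T)\ge\frac{q\ell\epsilon}2=\frac{\sqrt{q\ell}}{64\sqrt{12}}=\Omega\Big(\min\Big\{\sqrt T,\sqrt{d\Delta/\ln(2\Delta)}\Big\}\Big).\qquad∎$$

### H. Proof of Proposition 1

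The hypothesis gives $\sqrt{d\Delta}\ln d\le\sqrt T$. If $T\le d^2$, then $\sqrt d\ln T\le2\sqrt d\ln d\le2\sqrt T$. Otherwise $\sqrt d\ln T\le T^{1/4}\ln T=O(\sqrt T)$. Hence $\Gamma=O(\sqrt T)$, and Theorems 2 and 3 give the first case. Theorems 1 and 4 give the second. ∎
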